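# Conditional Akaike information under proportional hazards mixed models with small clusters and finite follow-up

Claude

*Autonomous unpublished manuscript*

## Summary

The conditional Akaike information criterion for proportional hazards mixed models has been justified for clusters that grow faster than their number. We ask how well its target can be estimated from $m$ clusters of fixed size $n\ge2$ when the frailty distribution is unknown. We consider a random intercept fitted with a normal penalty, covariates with finitely many values, and independent censoring with an atom at the end of follow-up. The answer is governed by an exponent $\gamma$. For independent and identically distributed covariates it equals $(2/\pi)\arcsin\{n/(n+1)\}$, whatever the amount of censoring. If the regression and variance estimates are bounded and converge at the root-$m$ rate, a minimum distance criterion has root mean squared error $O(m^{1-\gamma/2})$, with the baseline hazard also unspecified. Under a nondegeneracy condition no criterion attains a smaller exponent, even if the baseline hazard is known and the random effect density is within 1% of a given normal density. When the fitted variance stays away from zero, this condition holds for pairs, and for any $n$ with sufficiently rare events. Under the same conditions, a criterion with uniformly bounded bias has standard deviation at least $m^{1/\gamma-1/2-o(1)}$. For $n\le6$ this is of larger order than the difference in information between any two candidate models.

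*Some key words*: Akaike information; Analytic continuation; Frailty; Minimax rate; Partial likelihood.

## 1. Introduction

Clustered failure times often come in many small groups, such as twins, litters or paired organs. When the clusters themselves are of interest, a fitted model can be judged by how well it predicts further outcomes from the same clusters. This is the purpose of the conditional Akaike information of Vaida & Blanchard (2005). Donohue et al. (2011) carried it over to the proportional hazards mixed model by profiling out the baseline hazard.

Specifically, let $y_{ij}=(Y_{ij},\delta_{ij})$ be the follow-up time and failure indicator of subject $j$ in cluster $i$, and let $\eta_{ij}=\beta^{\rm T}x_{ij}+b_i$ be the linear predictor. The conditional profile loglikelihood is
$$
pl(y\mid\beta,b)=\sum_{ij}\delta_{ij}\Big\{\eta_{ij}-\log\sum_{i'j'}I(Y_{i'j'}\ge Y_{ij})e^{\eta_{i'j'}}\Big\}.
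$$
If $y^0$ is a replicate of $y$ with the same random effects, the conditional profile Akaike information is
$$
{\rm cAI}=-2E(pl^0),\qquad pl^0=pl\{y^0\mid\hat\beta(y),\hat b(y)\}.\tag{1}
$$
Donohue et al. (2011) estimate it by
$$
{\rm cAIC}=-2pl(y\mid\hat\beta,\hat b)+2\rho,\tag{2}
$$
where $\rho$ is an effective number of degrees of freedom. Their Theorem 2 states that (2) has bias $o(1)$, under conditions that include $n/m\to\infty$ for $m$ clusters of size $n$.

Some other models need no restriction on cluster size. Exactly unbiased criteria are available for normal responses (Liang et al., 2008), Poisson responses (Lian, 2012) and uncensored exponential responses (Saefken et al., 2014), whatever the true distribution of the random effects. Donohue et al. (2011, Proposition 2) show that (2) is, up to a constant, the criterion of an equivalent Poisson model. It is therefore natural to ask whether (1) can also be estimated without bias, or at least with the usual root-$m$ accuracy, when the clusters stay small.

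In this paper we show that finite follow-up prevents root-$m$ accuracy, find the exponent that replaces it, and bound from below the variance of any nearly unbiased criterion. The reason is that (1) involves $n+1$ subjects with a common frailty: $n$ to fit it and one to be predicted. Together they can accumulate more hazard than any observed cluster does before follow-up ends. The Laplace transform of the frailty must then be extrapolated.

Approximate conditional criteria were also given by Ha et al. (2007) for frailty models, by Yu & Yau (2012) for generalized linear mixed models, and by Zheng et al. (2024) for parametric models with bounded clusters. We know of no earlier minimax rate for (1). Honoré (1993) showed that two durations per cluster identify the model without a parametric frailty law, and Horowitz & Lee (2004) estimated the baseline hazard in that setting.

The closest mathematical result is that of Brown & Grabovsky (2024), who found the arcsine exponent for deterministic extrapolation of a completely monotone function. Our least favourable perturbation is modelled on the asymptotic form of their eigenfunctions. Passing from a modulus of continuity to a minimax rate follows Donoho & Liu (1991), and Polyanskiy & Wu (2021) combine this with complex analysis for mixture models. Here the Laplace transform is observed only through an unknown time change, the target is a nonlinear functional of a fit with $m$ random effects, and the lower bound concerns densities uniformly close to the normal.

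## 2. Proportional hazards mixed models with small clusters

### 2·1. Data and fitted model

The clusters are independent and identically distributed, of fixed size $n\ge2$. The covariates $x_i=(x_{i1},\ldots,x_{in})$, with $x_{ij}\in\mathbb R^p$, take values in a finite set $\mathcal X$ with probabilities $\pi(x)$. They are independent of the real-valued random effect $b_i$. Given $x_i$ and $b_i$, the failure times $T_{ij}$ are independent with cumulative hazards
$$
\Lambda_0(t)\exp(\beta_0^{\rm T}x_{ij}+b_i).\tag{3}
$$
The function $\Lambda_0$ is continuous and strictly increasing on $[0,\tau]$, with $\Lambda_0(0)=0$. We set $\Lambda_0(\tau)=1$, absorbing the scale into $b_i$.

The censoring times $V_{ij}\in(0,\tau]$ are independent of each other and of everything else. Their common function $H(t)={\rm pr}(V_{ij}\ge t)$ is continuous on $[0,\tau]$, so $H(\tau)$ is the probability of complete follow-up. We observe $x_i$, $Y_{ij}=\min(T_{ij},V_{ij})$ and $\delta_{ij}=I(T_{ij}\le V_{ij})$. The replicate keeps $x_i$ and $b_i$ and has new failure and censoring times. Write $D_i=\sum_j\delta_{ij}$ and $D_\bullet=\sum_iD_i$. We drop the index $i$ for a generic cluster.

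For a fixed constant $K$, let $\mathcal P$ be the set of laws $P$ of $(x,y,y^0)$ generated in this way with
$$
|\beta_0|\le K,\qquad \min_x\pi(x)\ge1/K,\qquad H(\tau)\ge1/K,\qquad {\rm pr}(|b|\le K)\ge1/K .
$$
No density or moment is required of the frailty $e^b$, and no derivative of $\Lambda_0$.

A candidate model supplies an estimator $\hat\vartheta=(\hat\beta,\hat\sigma^2)$ with values in a compact set $\Theta\subset\mathbb R^p\times[0,\infty)$. As in Donohue et al. (2011), $\hat b$ maximizes
$$
pl(y\mid\hat\beta,b)-|b|^2/(2\hat\sigma^2).\tag{4}
$$
A candidate omits covariates by setting components of $\hat\beta$ to zero. It omits the random effect by setting $\hat\sigma^2=0$ and $\hat b=0$.

Let $\psi(d,s)$ be the unique solution of $\psi=\sigma^2(d-se^\psi)$, for $s\ge0$. For $\vartheta=(\beta,\sigma^2)$ and a cumulative hazard $\Lambda$, define the following functions of the data of one cluster:
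$$
\eta_j(\vartheta,\Lambda)=\beta^{\rm T}x_j+\psi(D,S),\qquad S=\sum_le^{\beta^{\rm T}x_l}\Lambda(Y_l).\tag{5}
$$
The score equations of (4) show that the fitted linear predictors are the values of $\hat\eta=\eta(\hat\vartheta,\hat\Lambda)$, where $\hat\Lambda$ is Breslow's estimator at $(\hat\beta,\hat b)$.

Some of our results need the following condition.

*Condition* 1. There is $\vartheta^*=(\beta^*,\sigma^{*2})\in\Theta$, depending on $P$, such that $E|\hat\vartheta-\vartheta^*|^2\le K_1/m$ for all $m$. When the condition is imposed on a set of laws, $K_1$ is common to them.

The limit $\vartheta^*$ need not be a true value. Under Condition 1, $\hat\Lambda$ converges to a continuous function $\Lambda^*$; see Lemma A3. The condition holds for the penalized partial likelihood estimator (Ripatti & Palmgren, 2000) with a fixed variance.

**Proposition 1.** *Assume that the differences $x_j-x_l$, for $x\in\mathcal X$, span $\mathbb R^p$. Let $\hat\sigma^2$ be a constant, and let $(\hat\beta,\hat b)$ maximize* (4) *jointly, with $\beta$ restricted to a compact convex set. Then Condition* 1 *holds on $\mathcal P$.*

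All proofs are in the Appendix.

### 2·2. Extrapolation to one more subject

Put $r_j=r_j(x)=\exp(\beta_0^{\rm T}x_j)$ and $L(s)=E\exp(-se^b)$. Given $x$, the joint survival function of a cluster is $L\{\sum_jr_j\Lambda_0(t_j)\}$. The data therefore involve $L$ on $[0,a]$, while a cluster together with one replicate subject involves $L$ on $[0,a_+]$, where
$$
a=\max_x\sum_lr_l(x),\qquad a_+=\max_{x,j}\Big\{r_j(x)+\sum_lr_l(x)\Big\}.
$$
Define
$$
\gamma=\gamma(P)=\frac2\pi\arcsin\frac a{a_+}.\tag{6}
$$
Always $1/2<a/a_+\le n/(n+1)$. The upper value is attained if there are no covariates, if they are constant within clusters, or if they are independent and identically distributed within clusters. For matched pairs with one treated member and hazard ratio $R\ge1$, the ratio is $(1+R)/(1+2R)$.

A *box* is an event that fixes $x$ and $\delta_1,\ldots,\delta_n$ and confines each $Y_j$ to an interval. An *extended box* also fixes $\delta^0_j$ and confines $Y^0_j$ to an interval, for one $j$. Let $\|P-Q\|$ and $\|P-Q\|_+$ be the suprema of $|P(B)-Q(B)|$ over boxes and extended boxes $B$, respectively.

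**Proposition 2.** *There is a constant $C$ such that $\|P-\tilde P\|_+\le C\|P-\tilde P\|^{\gamma(P)}$ for all $P,\tilde P\in\mathcal P$.*

The two laws may differ in every component, including the baseline hazard.

## 3. A minimum distance criterion

Let $\mathbb P$ be the empirical distribution of the $(x_i,y_i,y_i^0)$. The distance $\|\mathbb P-Q\|$ depends only on the observed data. Following Wolfowitz (1957), choose $\hat P\in\mathcal P$ to minimize it to within $1/m$. A measurable choice exists because $\mathcal P$ is separable in this distance.

For a law $Q$ of $(x,y,y^0)$ and functions $\eta_j$ of $(x,y)$, put
$$
s_Q(t)=E_Q\sum_jI(Y_j^0\ge t)e^{\eta_j},\qquad M(Q,\eta)=E_Q\sum_j\delta_j^0\{\eta_j-\log s_Q(Y_j^0)\}.
$$
Then
$$
pl^0=mM(\mathbb P,\hat\eta)-D^0_\bullet\log m.\tag{7}
$$
This suggests the criterion
$$
{\rm cAIC}_*=-2mM(\hat P,\hat\eta)+2D_\bullet\log m.\tag{8}
$$
The same $\hat P$ serves for all candidate models, and $\gamma$ need not be known.

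**Theorem 1.** *For any estimator $\hat\vartheta$ with values in $\Theta$, and uniformly over $P\in\mathcal P$,*
$$
E({\rm cAIC}_*+2pl^0)^2\le Cm^{2-\gamma},\qquad |E({\rm cAIC}_*)-{\rm cAI}|\le Cm^{1-\gamma/2}.
$$
*Under Condition* 1*, also $E({\rm cAIC}_*-{\rm cAI})^2\le Cm^{2-\gamma}$.*

Root-$m$ accuracy is recovered, up to a logarithm, if part of the follow-up is reserved for evaluation.

**Proposition 3.** *Fix $\tau'\in(0,\tau)$. Fit the candidate, and define* (1) *and* (8)*, for outcomes further censored at $\tau'$, but compute $\hat P$ from the full data. For $P\in\mathcal P$ with $\Lambda_0(\tau')\le a/a_+$, Theorem* 1 *holds with $m^{2-\gamma}$ replaced by $m\log^2m$ and $m^{1-\gamma/2}$ by $m^{1/2}\log m$.*

When $a/a_+=n/(n+1)$, it is thus enough to reserve the last $1/(n+1)$ of the cumulative baseline hazard.

## 4. Lower bounds

### 4·1. Bias and variance

Fix a law $P_0$ under which $b\sim N(\mu_0,\sigma_0^2)$ with $\sigma_0>0$, so that the normal model is correct. Fix any $\zeta\in(0,1)$. Let $\mathcal N$ consist of the laws that differ from $P_0$ only in the density of $b$, whose ratio to the normal density lies between $1-\zeta$ and $1+\zeta$. We take $K$ large enough that $\mathcal N\subset\mathcal P$.

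Let $\mathcal E$ be the set of pairs $(x,j)$ attaining $a_+$. Under Condition 1 at $P_0$, define
$$
\kappa=H(\tau)^{n+1}\sum_{(x,j)\in\mathcal E}\pi(x)\sum_{d=0}^n(-1)^d\binom nd\psi\Big\{d,\ \Lambda^*(\tau)\sum_le^{\beta^{*\rm T}x_l}\Big\},\tag{9}
$$
with $\psi$ evaluated at $\sigma^{*2}$. The proof below identifies $2m\kappa$ as the coefficient with which $L(a_+)$ enters (1).

*Condition* 2. The constant $\kappa$ is not zero.

**Proposition 4.** *Assume Condition* 1 *at $P_0$, with $\sigma^{*2}\ge\sigma_1^2>0$. Condition* 2 *holds if $n=2$. For any $n\ge2$, it holds if $\mu_0$ is below a threshold depending only on $n$, $\mathcal X$, $\Theta$, $\beta_0$, $\sigma_0$, $\sigma_1$ and $H(\tau)$.*

**Theorem 2.** *Assume Conditions* 1 *and* 2 *at $P_0$, and let $A_m$ denote any statistic computed from the observed data. Then*
$$
\inf_{A_m}\sup_{P\in\mathcal N}E(A_m-{\rm cAI})^2\ge m^{2-\gamma-o(1)}.\tag{10}
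$$
*Moreover, if $\sup_{P\in\mathcal N}|E(A_m)-{\rm cAI}|=O(m^\alpha)$ with $0\le\alpha<1-\gamma/2$, then*
$$
{\rm sd}_{P_0}(A_m)\ge m^{\alpha+(1-\alpha)/\gamma-1/2-o(1)}.\tag{11}
$$
*Both bounds also hold for the difference in* cAI *between two candidates that satisfy Condition* 1 *at $P_0$ and have different values of $\kappa$.*

A candidate without a random effect has $\kappa=0$. The last statement therefore covers the comparison of a frailty model satisfying Condition 2 with the ordinary Cox model. Theorems 1 and 2 together determine the minimax exponent.

**Corollary 1.** *Let $\mathcal N\subset\mathcal Q\subset\{P\in\mathcal P:\gamma(P)\ge\gamma(P_0)\}$. Assume Condition* 1 *on $\mathcal Q$ and Condition* 2 *at $P_0$. Then the minimax root mean squared error for* cAI *over $\mathcal Q$ is $m^{1-\gamma(P_0)/2+o(1)}$, and* (8) *attains it.*

By Propositions 1 and 4, the estimator of Proposition 1 with a positive variance meets both conditions for pairs, and for every $n$ when events are sufficiently rare.

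Taking $\alpha=0$ in (11), bounded bias forces a standard deviation of at least $m^{1/\gamma-1/2-o(1)}$. This exponent exceeds one when $a/a_+<\sqrt3/2$, which is always so for $n\le6$. The difference in cAI between two candidates is only $O(m)$. Table 1 gives the exponents.

Table 1. *Exponents when $a/a_+=n/(n+1)$. The last two rows are the powers of $m$ in the minimax error and in the lower bound on the standard deviation under bounded bias*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 20 | 40 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma$ | 0·465 | 0·540 | 0·590 | 0·627 | 0·656 | 0·678 | 0·726 | 0·803 | 0·859 |
| $1-\gamma/2$ | 0·768 | 0·730 | 0·705 | 0·686 | 0·672 | 0·661 | 0·637 | 0·599 | 0·570 |
| $1/\gamma-1/2$ | 1·653 | 1·352 | 1·194 | 1·095 | 1·025 | 0·974 | 0·877 | 0·746 | 0·664 |

### 4·2. Consequences for model selection

The criterion (2) fluctuates too little to escape Theorem 2, so it must be biased at the order of the penalty itself.

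**Corollary 2.** *Assume Condition* 1 *on $\mathcal N$ and Condition* 2 *at $P_0$. There is a fixed $P\in\mathcal N$ at which $m^{-1}\{E({\rm cAIC})-{\rm cAI}\}$ has a nonzero limit.*

Define the regret of a selection rule as the expected cAI of the selected candidate minus the smallest cAI among the candidates.

**Corollary 3.** *For finitely many candidates satisfying Condition* 1 *at $P\in\mathcal P$, minimizing* (8) *has regret $O(m^{1-\gamma/2})$. Conversely, suppose that two candidates satisfy Condition* 1 *at $P_0$, have different values of $\kappa$, and differ in* cAI *by $o(m)$ at $P_0$. Then every rule for choosing between them has maximum regret over $\mathcal N$ at least $m^{1-\gamma/2-o(1)}$.*

## 5. Discussion

The exponent (6) does not depend on the proportion of censored observations. Longer follow-up enlarges the observed and the required ranges of $L$ by the same factor. What helps, as Proposition 3 shows, is follow-up that extends beyond the horizon at which models are compared.

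A parametric frailty model supplies the missing values of $L$ by assumption. Theorem 2 shows that the data cannot check this assumption to the accuracy needed: the laws in its proof are asymptotically indistinguishable, yet their information differs by far more than $m^{1/2}$. There is no conflict with the large-cluster theory of Donohue et al. (2011), since $n$ is fixed here.

Our results are asymptotic. The constant $\kappa$ can be small, so the lower bounds may take effect only for large $m$. We have not identified the factor $m^{o(1)}$, nor shown that bounded bias is attainable at all. The criterion (8) establishes the attainable rate, but we have not studied its computation or finite-sample performance. Maximum likelihood estimates restricted to $\Theta$ are covered by the first part of Theorem 1, but we have not verified Condition 1 for them. Random slopes, continuous covariates and censoring without an atom at $\tau$ remain to be treated.

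## Appendix

### Setup and preliminary lemmas

The positive constants $c$ and $C$ may change from line to line. They depend only on $n$, $\mathcal X$, $\Theta$, $K$ and $K_1$, and in the proofs for §4 also on $P_0$ and $\zeta$. We write $Qh=E_Q(h)$.

Box probabilities are alternating sums of values, or one-sided limits, of a multivariate distribution function. The inequality of Kiefer (1961) for empirical distribution functions therefore gives
$$
{\rm pr}(m^{1/2}\|\mathbb P-P\|_+>t)\le Ce^{-ct^2},
$$
and likewise for $\|\mathbb P-P\|$. Put $\mathcal G=\{\|\mathbb P-P\|\le c_0\}$ and $\mathcal G_+=\mathcal G\cap\{\|\mathbb P-P\|_+\le c_0\}$. Their complements have exponentially small probability.

We take $c_0$ small enough that the following hold. On $\mathcal G$ there are at least $cm$ failures and, for each $x$, at least $cm$ clusters with covariates $x$ and all $Y_{ij}=\tau$. On $\mathcal G_+$, at least $cm$ of the $Y^0_{i1}$ equal $\tau$.

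Call a function $h$ of $(x,y,y^0_j)$ *regular* if, for each value of $x$ and of the failure indicators,
$$
h=\Phi\{u_0(Y_j^0),u_1(Y_1),\ldots,u_n(Y_n)\}.
$$
Here each $u_l$ is monotone with values in an interval $[\underline u_l,\overline u_l]\subset[-C,C]$. On the product of these intervals, $\Phi$ and its derivatives up to order $n+1$ are continuous and bounded by $C$. By the implicit function theorem, $\eta_j$ in (5) and $e^{\eta_j}$ are regular when $\vartheta\in\Theta$ and $\Lambda(\tau)\le C$. The next lemma is a form of the Koksma–Hlawka inequality.

**Lemma A1.** *If $h$ is regular, then $|(Q-Q')h|\le C\|Q-Q'\|_+$. The same holds after multiplying $h$ by the indicator that one follow-up time lies in an interval. If no replicate is involved, $\|\cdot\|$ may replace $\|\cdot\|_+$.*

*Proof.* The fundamental theorem of calculus in each coordinate gives
$$
\Phi(u)=\sum_{J\subset\{0,\ldots,n\}}\int\partial_J\Phi(v_J,\underline u_{J^c})\prod_{l\in J}I(u_l\ge v_l)\,dv_J,\tag{A1}
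$$
where $v_l$ ranges over $[\underline u_l,\overline u_l]$. Each set $\{t:u_l(t)\ge v_l\}$ is an interval. Hence $h$ is a signed mixture of indicators of extended boxes, with bounded total mass. □

Suppose that $\eta$ has the form (5) with $\Lambda(\tau)\le C$, and that $Q$ and $Q'$ give probability at least $c$ to $\{Y_1^0=\tau\}$. Lemma A1 gives $\sup|s_Q-s_{Q'}|\le C\|Q-Q'\|_+$. Since $\log s_Q$ is bounded and monotone, a second application gives
$$
|M(Q,\eta)-M(Q',\eta)|\le C\|Q-Q'\|_+.\tag{A2}
$$

**Lemma A2.** *Always $|pl^0|+|pl(y\mid\hat\beta,\hat b)|+|{\rm cAIC}_*|\le Cm^2$. On $\mathcal G$, $\hat\Lambda(\tau)\le C$ and $|\hat\eta_j|\le C$.*

*Proof.* The equation for $\psi$ gives $-\max\{1,\log(\sigma^2s)\}\le\psi(d,s)\le n\sigma^2$ for $0\le d\le n$. Since $pl$ is invariant under a common shift of the $b_i$, we have $\sum_i\hat b_i=0$. Hence $|\hat b_i|\le Cm$ and $\hat\Lambda(\tau)\le e^{Cm}$. The functions $\hat\eta_j$ are then bounded by $Cm$, which proves the first claim.

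On $\mathcal G$, the relations $\sum_i\hat b_i=0$ and $\hat b_i\le C$ show that the average of $\hat b_i$ over the clusters with $Y_{i1}=\tau$ is at least $-C$. By Jensen's inequality every risk-set sum is at least $cm$. Thus $\hat\Lambda(\tau)\le C$, and the bound on $\hat\eta_j$ follows. □

The complements of $\mathcal G$ and $\mathcal G_+$ therefore contribute negligibly to all moments below. By (7), the cAI of any two candidates differ by $O(m)$.

**Lemma A3.** *For $P\in\mathcal P$ and $\vartheta^*\in\Theta$ there is a continuous cumulative hazard $\Lambda^*$, with $0<\Lambda^*(\tau)\le C$, such that $\eta^*=\eta(\vartheta^*,\Lambda^*)$ satisfies, on $\mathcal G$,*
$$
m^{-1}\sum_{ij}|\hat\eta_{ij}-\eta^*_{ij}|+\sup|\hat\Lambda-\Lambda^*|\le C\xi,\qquad\xi=\|\mathbb P-P\|+|\hat\vartheta-\vartheta^*|.\tag{A3}
$$
*Under Condition* 1*,*
$$
E\{pl^0+D^0_\bullet\log m-mM(P,\eta^*)\}^2\le Cm,\qquad {\rm var}(pl^0)\le Cm\log^2m.\tag{A4}
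$$

*Proof.* Put
$$
F(t)=E\sum_j\delta_jI(Y_j\le t),\qquad \bar s_\Lambda(t)=E\sum_jI(Y_j\ge t)e^{\eta_j(\vartheta^*,\Lambda)}.
$$
The function $F$ is continuous. Start from $\Lambda_{(0)}=0$ and set $d\Lambda_{(l+1)}=dF/\bar s_{\Lambda_{(l)}}$. Because $\psi$ is nonincreasing in $s$, induction shows that the densities $d\Lambda_{(l)}/dF$ are nondecreasing in $l$. Hence $\bar s_{\Lambda_{(l)}}d\Lambda_{(l)}\le dF$.

Integrating gives $E(Se^\psi)\le E(D)$, with $S$ and $\psi=\psi(D,S)$ computed at $\Lambda_{(l)}$. Thus $E(\psi)\ge0$. As $\psi\le n\sigma^{*2}$, it follows that $E(\psi\mid Y_1=\tau)\ge-n\sigma^{*2}/{\rm pr}(Y_1=\tau)$. Jensen's inequality gives $\bar s_{\Lambda_{(l)}}\ge c_1$, where $c_1>0$ depends only on $n$, $\mathcal X$, $\Theta$ and a lower bound for ${\rm pr}(Y_1=\tau)$. The iterates therefore converge to a function $\Lambda^*$ with
$$
d\Lambda^*=dF/\bar s_{\Lambda^*},\qquad 0<\Lambda^*(\tau)\le E(D)/c_1.\tag{A5}
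$$

Let $b_i^*=\psi(D_i,S_i^*)$ be computed at $(\vartheta^*,\Lambda^*)$, and let $\check\Lambda$ be Breslow's estimator at $(\hat\beta,b^*)$. On $\mathcal G$, its risk-set sums divided by $m$ are at least $c$, and by Lemma A1 they equal $\bar s_{\Lambda^*}+O(\xi)$ uniformly. Lemma A1 and (A5) then give $\sup|\check\Lambda-\Lambda^*|\le C\xi$.

The function $\hat\sigma^2pl(y\mid\hat\beta,b)-|b|^2/2$ has Hessian at most $-I$ and is maximized at $\hat b$. Its $i$th partial derivative at $b^*$ is
$$
\hat\sigma^2\Big\{D_i-e^{b_i^*}\sum_je^{\hat\beta^{\rm T}x_{ij}}\check\Lambda(Y_{ij})\Big\}-\sigma^{*2}(D_i-e^{b_i^*}S_i^*)=O(\xi).
$$
Hence $|\hat b-b^*|\le Cm^{1/2}\xi$, which bounds the first term of (A3). Comparing the risk-set sums of $\hat\Lambda$ and $\check\Lambda$ bounds the second.

On $\mathcal G_+$, the partial derivatives of the replicate partial loglikelihood in the $\eta_{ij}$ are bounded when the $\eta_{ij}$ are. Replacing $\hat\eta$ by $\eta^*$ in (7) thus costs $O(m\xi)$. Replacing $\mathbb P$ by $P$ then costs $O(m\|\mathbb P-P\|_+)$, by (A2). This proves (A4). □

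*Proof of Proposition* 1. Let $p_m(\beta)$ be $m^{-1}$ times the maximum of (4) over $b$, with $\beta$ in place of $\hat\beta$. Work on $\mathcal G$, where the maximizing $b$ has bounded components.

At that point, minus the second derivative of $pl$ in the direction $(u,v)$ is the sum over failures of the weighted risk-set variance of $u^{\rm T}x_{ij}+v_i$. Let $\bar x_i$ be the cluster mean. Each variance is at least $cm^{-1}\sum\{u^{\rm T}(x_{ij}-\bar x_i)\}^2$, the sum being over members of clusters with all $Y_{ij}=\tau$. By the spanning assumption this is at least $c|u|^2$, whatever $v$ is. Hence $p_m$ has Hessian at most $-cI$.

The gradient of $p_m$ is $m^{-1}\sum_{ij}x_{ij}\{\delta_{ij}-e^{\hat\eta_{ij}}\hat\Lambda(Y_{ij})\}$, evaluated at $\beta$. Apply (A3) with $\hat\vartheta=\vartheta^*=(\beta,\hat\sigma^2)$, and then Lemma A1. The gradient is within $C\|\mathbb P-P\|$ of a function of $\beta$ and $P$ alone, uniformly in $\beta$.

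By strong concavity, two samples in $\mathcal G$, of any sizes, therefore satisfy $|\hat\beta-\hat\beta'|\le C(\|\mathbb P-P\|+\|\mathbb P'-P\|)$. Along samples with $\|\mathbb P'-P\|\to0$, the estimates $\hat\beta'$ form a Cauchy sequence. Its limit $\beta^*$ satisfies $|\hat\beta-\beta^*|\le C\|\mathbb P-P\|$ on $\mathcal G$. □

### Proofs of Proposition 2, Theorem 1 and Proposition 3

*Proof of Proposition* 2. Put $\varepsilon=\|P-\tilde P\|$, which we may assume small. Tildes denote quantities under $\tilde P$. Clearly $|\pi-\tilde\pi|\le C\varepsilon$. Also
$$
-\log H(t)=\int_{[0,t)}\frac{{\rm pr}(Y_1\in du,\ \delta_1=0)}{{\rm pr}(Y_1\ge u)} .
$$
The denominator is monotone and at least $c$, so integration by parts gives $\sup|H-\tilde H|\le C\varepsilon$. Divide ${\rm pr}(x,Y_1\ge t_1,\ldots,Y_n\ge t_n)$ by $\pi(x)\prod_jH(t_j)$. For all $x$ and $t_1,\ldots,t_n\in[0,\tau]$ we obtain
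$$
L\Big(\sum_js_j\Big)=\tilde L\Big(\sum_j\tilde s_j\Big)+O(\varepsilon),\qquad s_j=r_j\Lambda_0(t_j),\quad\tilde s_j=\tilde r_j\tilde\Lambda_0(t_j).\tag{A6}
$$

We first remove the unknown time change, by a stability argument for Cauchy's equation in the manner of Hyers (1941). Let $g=\tilde L^{-1}\circ L$. On any fixed bounded interval $-\tilde L'\ge c$, so (A6) gives $g(\sum s_j)=\sum\tilde s_j+O(\varepsilon)$. Taking all but one $t_j$ to be zero gives $g(s_j)=\tilde s_j+O(\varepsilon)$.

Put $r=\min_{x,j}r_j(x)$, $\lambda=g(r)/r$ and $q(s)=g(s)-\lambda s$. Since $n\ge2$,
$$
|q(s+s')-q(s)-q(s')|\le C\varepsilon\qquad\{0\le s\le r_j(x),\ 0\le s'\le r\}.
$$
Let $\bar q=\sup_{[0,r]}|q|$. For $s\le r/2$, doubling gives $|q(s)|\le\bar q/2+C\varepsilon$. For $r/2\le s\le r$, we have $|q(s)|\le|q(r-s)|+C\varepsilon$, because $q(r)=0$. Hence $\bar q\le C\varepsilon$. A bounded number of steps of length at most $r$ extends this to each interval $[0,r_j(x)]$. Therefore
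$$
\tilde s_j=\lambda s_j+O(\varepsilon)\tag{A7}
$$
for all $x$, $j$ and $t_j$. Taking $t_j=\tau$ shows that $c\le\lambda\le C$.

Next we extrapolate. Put $f(z)=L(z)-\tilde L(\lambda z)$. From (A6), (A7), $|\tilde L'(s)|\le1/s$ and $|f(s)|\le1$, we get $s|f(s)|\le C\varepsilon$ on $(0,a]$. Thus $zf(z)/\{2(1+z)\}$ is analytic and bounded by one in the right half-plane, and bounded by $C\varepsilon$ on $(0,a]$.

The map $z\mapsto(z^2-a^2)^{1/2}$ sends the half-plane slit along $(0,a]$ conformally onto the half-plane, and the two sides of the slit onto $(-{\rm i}a,{\rm i}a)$. The harmonic measure of the slit at a real point $s>a$ is therefore
$$
\omega(s)=\frac2\pi\arctan\frac a{(s^2-a^2)^{1/2}}=\frac2\pi\arcsin\frac as .
$$
The two-constants theorem bounds our function at $s$ by $(C\varepsilon)^{\omega(s)}$. Hence $|f|\le C\varepsilon$ on $[r,a]$ and $|f|\le C\varepsilon^\gamma$ on $[a,a_+]$.

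Given $x$, the joint survival function of $(T_1,\ldots,T_n,T_j^0)$ on $[0,\tau]^{n+1}$ is $L(s'+s'')$, where $s'=\sum_ls_l$ and $s''=r_j\Lambda_0(t_0)$. We claim that
$$
|L(s'+s'')-\tilde L(\tilde s'+\tilde s'')|\le\begin{cases}C\varepsilon,&s'+s''\le a,\\ C\varepsilon^\gamma,&s'+s''>a.\end{cases}\tag{A8}
$$
For $s'+s''\ge r$ this follows from (A7) and the bounds on $f$.

For $s'+s''<r$, choose times at which subjects 1 and 2 have $r_l\Lambda_0$ equal to $s'$ and $s''$. Let $u'$ and $u''$ be their values of $\tilde r_l\tilde\Lambda_0$ at these times. By (A6),
$$
\tilde L(u')=\tilde L(\tilde s')+O(\varepsilon),\quad\tilde L(u'')=\tilde L(\tilde s'')+O(\varepsilon),\quad\tilde L(u'+u'')=L(s'+s'')+O(\varepsilon).
$$
As $\tilde L$ is convex and decreasing, $|\tilde L(u+v)-\tilde L(\bar u+v)|\le|\tilde L(u)-\tilde L(\bar u)|$ for $v\ge0$. Applying this twice proves (A8).

Given the censoring times, the probability of an extended box is $\pi(x)$ times an alternating sum of at most $2^{n+1}$ such survival probabilities. Given the failure times, the box confines each of $n+1$ independent censoring times to an interval. Changing $\pi$, the failure time law and $H$ in turn thus changes its probability by $O(\varepsilon^\gamma)$. □

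*Proof of Theorem* 1. By (7) and (8),
$$
{\rm cAIC}_*+2pl^0=2m\{M(\mathbb P,\hat\eta)-M(\hat P,\hat\eta)\}+2(D_\bullet-D_\bullet^0)\log m.
$$
The last term has second moment $O(m\log^2m)$. This is $O(m^{2-\gamma})$, since $\gamma$ is bounded away from one.

We have $\|\hat P-P\|\le2\|\mathbb P-P\|+1/m$. On $\mathcal G_+$, Lemma A2, (A2) and Proposition 2 therefore bound the first term by
$$
Cm\{\|\mathbb P-P\|_++(\|\mathbb P-P\|+1/m)^\gamma\}.
$$
The bound (A2) is deterministic, so it applies although $\hat\eta$ depends on the data. The second moment of the last display is $O(m^{2-\gamma})$. The bias bound follows from (1), and the final statement from (A4). □

*Proof of Proposition* 3. After censoring at $\tau'$, only the first case of (A8) occurs. The extended-box distance between the further censored laws is thus at most $C\|P-\tilde P\|$. Lemmas A1–A3 apply with $\tau'$ in place of $\tau$, since their bounds need only a positive proportion of subjects at risk at the horizon. Now repeat the preceding proof. □

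### Proofs for §4

*Proof of Proposition* 4. For $s>0$ and $\sigma^2>0$, the function $\psi(\cdot,s)$ is the inverse of the increasing, strictly convex function $b\mapsto b/\sigma^2+se^b$. It is therefore strictly concave. For $n=2$, every inner sum in (9) is negative.

For general $n$, we have $\psi(d,s)=\sigma^2d-\sigma^2se^{\sigma^2d}+O(s^2)$ as $s\to0$, uniformly over $\Theta$. The inner sum is then $-\sigma^2s(1-e^{\sigma^2})^n+O(s^2)$. It is nonzero and of one sign for small $s>0$, uniformly in $\sigma^2\ge\sigma_1^2$. As $\mu_0\to-\infty$, $E(D)\to0$ while ${\rm pr}(Y_1=\tau)$ increases. Hence $\Lambda^*(\tau)\to0$ by (A5). □

Let $g_0$ be the lognormal density of $w=e^b$ under $P_0$.

**Lemma A4.** *For real $k\ge2$ there are real functions $v_k$ with $|v_k|\le\zeta g_0$ and $\int v_k=0$, whose Laplace transforms $f_k$ satisfy, as $k\to\infty$,*
$$
\varepsilon:=\max_{d\le n+1}\sup_{[0,a]}|f_k^{(d)}|\le e^{-\pi k/2+o(k)},\qquad\varepsilon_+:=\max_{d\le n+1}\sup_{[0,a_+]}|f_k^{(d)}|\le e^{-\pi\gamma k/2+o(k)},
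$$
*and $\Delta:=f_k(a_+)=e^{-\pi\gamma k/2+o(k)}$. Moreover, $f_k/\Delta$ is uniformly bounded on $[0,a_+]$ and tends to zero at each point of $[0,a_+)$.*

*Proof.* Put
$$
\phi_k(z)=e^{-\pi k/2}\cosh\{k\arccos(a/z)\}\exp(-z^{1/2}-z^{-1/2}),
$$
with principal branches. The arccosine changes sign across $(1,\infty)$ and $\cosh$ is even, so $\phi_k$ is analytic off $(-\infty,0]$.

If $u=\cos(\theta+{\rm i}\theta')$ with $0\le\theta\le\pi$, then ${\rm Re}\,u$ has the sign of $\cos\theta$, and for $\theta\ne\pi/2$
$$
|\tan\arg u|=|\tan\theta\tanh\theta'|.\tag{A9}
$$
Hence ${\rm Re}\arccos u\le\max(\pi/2,|\arg u|)$. It follows that
$$
|\phi_k(z)|\le\exp\{1-(|z|^{1/2}+|z|^{-1/2})/2\}\qquad(|\arg z|\le\pi/2+1/k).\tag{A10}
$$

Define $v(w)=(2\pi{\rm i})^{-1}\int_{{\rm Re}\,z=R}e^{wz}\phi_k(z)\,dz$. This function is real and does not depend on $R\ge0$. Letting $R\to\infty$ shows that it vanishes for $w\le0$. For $w>0$, (A10) gives $|v(w)|\le C\exp(wR-R^{1/2}/4)$. The choice $R=(8w)^{-2}$ gives $|v(w)|\le Ce^{-1/(64w)}$. Moving the contour to the rays $\arg z=\pm(\pi/2+1/k)$ gives
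$$
|v(w)|\le C\int_0^\infty\exp\Big(-\frac{wt}{2k}-\frac{t^{1/2}+t^{-1/2}}2\Big)dt\le C\exp\{-c(w/k)^{1/3}\}.
$$

By Fourier inversion, $v$ has Laplace transform $\phi_k$, and $\int v=\phi_k(0+)=0$. Since $1/g_0(w)\le C\exp(C\log^2w)$, the two bounds give $|v|/g_0\le\exp(C_1\log^2k)$ for a constant $C_1$. Set $v_k=\zeta\exp(-C_1\log^2k)v$. Then $f_k$ is $\phi_k$ times a constant of size $e^{o(k)}$.

On $(0,a]$ the hyperbolic cosine has an imaginary argument and is bounded by one. On $[a,a_+]$ its argument increases strictly from zero to $k\pi(1-\gamma)/2$. This proves the claims about $\Delta$ and $f_k/\Delta$.

For the derivatives, let $\bar s$ be $a$ or $a_+$, and let $0<s\le\bar s$. On the disc $|z-s|\le s/k$, uniformly in $s$,
$$
{\rm Re}\arccos(a/z)\le\arccos(a/\bar s)+o(1).
$$
For $|a/z|\le2$ this follows from the uniform continuity of ${\rm Re}\arccos$ on compact sets. For $|a/z|>2$ it follows from (A9), because then $\cosh\theta'>2$. Cauchy's inequality gives
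$$
|\phi_k^{(d)}(s)|\le d!\,(k/s)^d\exp\{-cs^{-1/2}-\pi k/2+k\arccos(a/\bar s)+o(k)\}.
$$
The factor $s^{-d}\exp(-cs^{-1/2})$ is bounded, which completes the proof. □

Let $P_\pm\in\mathcal N$ have frailty densities $g_0\pm v_k$. Write $E_0$ and $E_\pm$ for the corresponding expectations.

**Lemma A5.** *Assume Condition* 1 *at $P_0$, and let $k=k_0\log m$ with $k_0>1/\pi$. The chi-squared divergence of the observed sample under $P_\pm$ from that under $P_0$ is $O(m\varepsilon^2)=o(1)$, and*
$$
{\rm cAI}(P_\pm)-{\rm cAI}(P_0)=\pm2m\Delta\{\kappa+o(1)\}+O(1).\tag{A11}
$$

*Proof.* We treat $P_+$; for $P_-$, replace $f_k$ by $-f_k$. Let $L$ be the Laplace transform of $g_0$. For subjects sharing a frailty, with $d$ failures and total exposure $s=\sum r_l\Lambda_0(Y_l)$, the likelihood ratio is $1+f_k^{(d)}(s)/L^{(d)}(s)$. On $[0,a_+]$ we have $c\le|L^{(d)}|\le C$ for $d\le n+1$.

The ratio is therefore $1+O(\varepsilon)$ for an observed cluster, and $1+O(\varepsilon_+)$ for a cluster with one replicate subject. The divergence of the sample is at most $(1+C\varepsilon^2)^m-1=O(m\varepsilon^2)$. By the Cauchy–Schwarz inequality, as in Chapman & Robbins (1951), every statistic $A$ satisfies
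$$
|E_+A-E_0A|\le Cm^{1/2}\varepsilon\,{\rm sd}_{P_0}(A).\tag{A12}
$$

For $\nu\in\{0,+\}$, let $R_\nu$ be the conditional expectation of $pl^0$ under $P_\nu$, given the observed data. By (A12) and (A4),
$$
E_+(pl^0)-E_0(pl^0)=E_+(R_+-R_0)+O(m\varepsilon\log m).\tag{A13}
$$

We now expand $R_\nu$ on the event $\mathcal G$ defined from $P_0$. Given the data, the replicate clusters are independent. Let $Q^\nu_{ij}$ be the conditional law of $y^0_{ij}$, with generic value $(Y,\delta)$. Then $dQ^+_{ij}/dQ^0_{ij}=1+O(\varepsilon_+)$ and $Q^\nu_{ij}(Y=\tau)\ge c$. Put
$$
s_\nu(t)=m^{-1}\sum_{ij}e^{\hat\eta_{ij}}Q^\nu_{ij}(Y\ge t),\qquad F_\nu(t)=m^{-1}\sum_{ij}Q^\nu_{ij}(Y\le t,\ \delta=1).
$$

Condition also on $y_i^0$, and let $Z$ be the replicate risk-set sum at $Y_{ij}^0$. It is a sum of independent bounded cluster contributions and lies in $[c,Cm]$. Its mean is $ms_\nu(Y^0_{ij})+O(1)$ and its variance is $O(m)$. Taylor expansion on $\{Z\ge E(Z)/2\}$, with Hoeffding's inequality for the complement, gives $E\log Z=\log\{ms_\nu(Y^0_{ij})\}+O(1/m)$. Hence
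$$
R_\nu=\sum_{ij}Q^\nu_{ij}\big(\delta[\hat\eta_{ij}-\log\{ms_\nu(Y)\}]\big)+O(1).
$$
Both $s_+/s_0$ and $dF_+/dF_0$ are $1+O(\varepsilon_+)$, so
$$
\int\log\frac{s_+}{s_0}\,dF_+=\int\frac{s_+-s_0}{s_0}\,dF_0+O(\varepsilon_+^2).
$$
It follows that
$$
R_+-R_0=\sum_{ij}(Q^+_{ij}-Q^0_{ij})\Big(\delta[\hat\eta_{ij}-\log\{ms_0(Y)\}]-e^{\hat\eta_{ij}}\int_0^Y\frac{dF_0}{s_0}\Big)+O(1+m\varepsilon_+^2).\tag{A14}
$$

With $F$ as in Lemma A3, define the limiting quantities
$$
s^*(t)=E_0\sum_jI(Y^0_j\ge t)e^{\eta_j^*},\qquad\Gamma(t)=\int_0^t\frac{dF}{s^*},\qquad h_j=\delta_j^0\{\eta_j^*-\log s^*(Y_j^0)\}-e^{\eta_j^*}\Gamma(Y_j^0).
$$
Let $\xi_+=\xi+E_0(\|\mathbb P-P_0\|_+\mid\text{data})$, so that $E_0(\xi_+^2)\le C/m$. The functions $s_0$ and $F_0$ are conditional expectations of empirical averages. By (A3) and Lemma A1, they are uniformly within $C\xi_+$ of $s^*$ and $F$. Integration by parts gives the same bound for $\int_0^tdF_0/s_0-\Gamma(t)$. We may therefore replace the integrand in (A14) by $h_j-\delta\log m$, at a total cost $O(m\varepsilon_+\xi_+)$.

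Take expectations under $P_+$. Since the divergence is bounded, $E_+(\xi_+)=O(m^{-1/2})$, and the complement of $\mathcal G$ still has exponentially small probability. Also $E_+(Q^+_{ij}h_j)=P_+h_j$ and $E_+(Q^0_{ij}h_j)=P_0h_j+O(\varepsilon)$. The same relations hold for $\delta_j^0$, and $(P_+-P_0)\delta_j^0=(P_+-P_0)\delta_j=O(\varepsilon)$. With (A13), this gives
$$
E_+(pl^0)-E_0(pl^0)=m\sum_j(P_+-P_0)h_j+O(1+m\varepsilon\log m+m^{1/2}\varepsilon_++m\varepsilon_+^2).\tag{A15}
$$
By Lemma A4, the last three error terms are $o(m\Delta)$.

It remains to evaluate the main term. Let $B$ be an extended box with covariates $x$, replicate subject $j$ and failure indicators $e_0,\ldots,e_n$, where $e_0$ belongs to the replicate. Then $(P_+-P_0)(B)$ is $\pi(x)$ times the expectation, over the censoring times, of an alternating sum of at most $2^{n+1}$ terms
$$
f_k\Big\{r_j\Lambda_0(t_0)+\sum_lr_l\Lambda_0(t_l)\Big\}.
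$$
Each $t_l$ is at most the corresponding censoring time. After division by $\Delta$ these terms are bounded, and they tend to zero unless their argument is $a_+$. That requires $(x,j)\in\mathcal E$ and every $t_l=\tau$, so all $n+1$ censoring times must equal $\tau$.

Suppose that each interval of $B$ either contains, or is disjoint from, some interval $(\tau-t,\tau]$ with $t>0$. The endpoint $\tau$ enters with sign $+1$ for a censored subject and $-1$ for a failure. Hence
$$
(P_+-P_0)(B)/\Delta\to\pi(x)H(\tau)^{n+1}(-1)^{e_0+\cdots+e_n}
$$
if $(x,j)\in\mathcal E$ and all the intervals contain $\tau$. The limit is zero otherwise.

The function $h_j$ is a sum of three regular functions, whose monotone components $\Lambda^*$, $\log s^*$ and $\Gamma$ are continuous at $\tau$. Almost every box in the representation (A1) is therefore of the kind just considered. Dominated convergence gives
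$$
\frac{(P_+-P_0)h_j}\Delta\to H(\tau)^{n+1}\sum_{x:(x,j)\in\mathcal E}\pi(x)\sum_{e\in\{0,1\}^{n+1}}(-1)^{e_0+\cdots+e_n}h_j(x,\tau,e),
$$
where $h_j(x,\tau,e)$ is the value of $h_j$ with all times equal to $\tau$ and indicators $e$.

The sum over $e_0$ removes the term containing $\Gamma$. The sum over $e_1,\ldots,e_n$ then removes everything except $\psi$. Summing over $j$ gives $-\kappa$. Substitution in (A15) and multiplication by $-2$ prove (A11). □

*Proof of Theorem* 2. Fix $\alpha'\in(0,1-\gamma/2)$ and take $k_0=2(1-\alpha')/(\pi\gamma)$, which exceeds $1/\pi$. Lemmas A4 and A5 give
$$
|{\rm cAI}(P_+)-{\rm cAI}(P_0)|=m^{\alpha'+o(1)},\qquad m^{1/2}\varepsilon\le m^{1/2-(1-\alpha')/\gamma+o(1)}\to0.
$$
Let $B_m$ be the maximum absolute bias of $A_m$ over $\mathcal N$. By (A12),
$$
m^{\alpha'+o(1)}\le2B_m+m^{1/2-(1-\alpha')/\gamma+o(1)}\,{\rm sd}_{P_0}(A_m),
$$
where the $o(1)$ terms do not depend on $A_m$. Both $B_m$ and the standard deviation are at most the maximum root mean squared error. Letting $\alpha'\uparrow1-\gamma/2$ proves (10). If $B_m=O(m^\alpha)$, letting $\alpha'\downarrow\alpha$ proves (11).

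The laws $P_\pm$ do not depend on the candidate. For a difference between candidates, subtract the two versions of (A11) and argue in the same way. □

Corollary 1 is immediate from Theorems 1 and 2.

*Proof of Corollary* 2. Formulae (8) and (15) of Donohue et al. (2011) give
$$
\rho=p'+m-{\rm tr}\{(I+\hat\sigma^2J)^{-1}\}.
$$
Here $p'\le p$ is the number of fitted fixed effects. The matrix $J$ is the Schur complement for $b$ in the observed information of $pl$, with a generalized inverse if needed. In particular $0\le\rho\le p+m$.

The matrix $J$ differs from the $b$ block of the information by a matrix of rank at most $p$. By eigenvalue interlacing, replacing it by that block changes the trace by at most $p$. The block equals ${\rm diag}(\hat\mu_i)-\sum uu^{\rm T}$, where $\hat\mu_i=\sum_je^{\hat\eta_{ij}}\hat\Lambda(Y_{ij})$. The sum is over failures, and $u_i$ is the share of cluster $i$ in the corresponding risk-set sum.

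On $\mathcal G$ we have $u_i\le C/m$, so ${\rm tr}\sum uu^{\rm T}\le C$. The resolvent identity then gives
$$
\rho=\sum_i\frac{\hat\sigma^2\hat\mu_i}{1+\hat\sigma^2\hat\mu_i}+O(1).
$$
By (A3) and Lemma A1, both $\rho/m$ and $\{pl(y\mid\hat\beta,\hat b)+D_\bullet\log m\}/m$ are within $O(\xi+1/m)$ of constants depending on $P$. With (A4), there is thus a function $B(P)$ such that
$$
\sup_{P\in\mathcal N}E\{{\rm cAIC}-{\rm cAI}-mB(P)\}^2\le Cm\log^2m.
$$
If $B$ vanished throughout $\mathcal N$, this would contradict (10). □

*Proof of Corollary* 3. The regret of minimizing (8) is at most twice the sum, over the candidates, of $E|{\rm cAIC}_*-{\rm cAI}|$. Theorem 1 gives the upper bound.

For the converse, (A4) shows that a difference of $o(m)$ at $P_0$ is in fact $O(m^{1/2})$. Take $\alpha'\in(1/2,1-\gamma/2)$ in the proof of Theorem 2. By (A11), the differences at $P_+$ and $P_-$ have opposite signs and size $m^{\alpha'+o(1)}$. The total variation distance between the two sample distributions tends to zero. Any rule therefore selects the worse candidate with probability at least $1/2-o(1)$ under one of them. Let $\alpha'\uparrow1-\gamma/2$. □
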